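# A Three-Edge Condition, Matroid Parity Algorithms and Hardness Results for the Adjacent Only Quadratic Minimum Spanning Tree Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

Given an undirected graph with $n$ vertices, the Adjacent Only Quadratic Minimum Spanning Tree Problem (AQMSTP) asks for a spanning tree that minimizes edge costs plus interaction costs between adjacent edges. Call three edges *tame* if, among their three interaction costs and the sum of those costs, the minimum occurs at least twice. Suppose that any three edges with a common endpoint are tame. The problem remains NP-Hard, but we show that it can be solved up to $O(\log\log n)$ edges per vertex. That is, a deterministic polynomial time algorithm finds a spanning tree whose cost is at most the optimum once the interactions at each vertex are evaluated on a star that differs from the true one in $O(\log\log n)$ edges. The guarantee extends to all star costs given by weighted matching gadgets. It cannot hold relative to the linear programming bound of the star reformulation, which can be off by $\Omega(n)$ edges. The condition is sharp: for any fixed triple of costs that is not tame, the same task is NP-Hard with $\Omega(n)$ edges allowed, even if the only interactions are disjoint copies of that triple at one vertex. We also show that the general quadratic minimum spanning tree problem is polynomially solvable when all its triples of edges are tame.

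**Keywords:** adjacent only quadratic minimum spanning tree problem, star reformulation, matroid parity, iterative relaxation, complexity dichotomy

## 1 Introduction

Let $G=(V,E)$ be a connected simple graph with $n\ge 2$ vertices. Each edge has a rational cost $c_e$, and each unordered pair of distinct edges has a rational *interaction* $q_{ef}$ of either sign. The quadratic minimum spanning tree problem (QMSTP) asks for a spanning tree $T\subseteq E$ minimizing $c(T)+\sum_{\{e,f\}\subseteq T}q_{ef}$. In the adjacent only case, AQMSTP, edges without a common endpoint do not interact. Both problems are NP-Hard [2].

Let $\delta(v)$ be the set of edges incident to $v$, and call its subsets *stars*. The AQMSTP objective is

$$Q(T)=c(T)+\sum_{v\in V}Q_v(T\cap\delta(v)),\tag{1}$$

where $Q_v(H)=\sum_{\{e,f\}\subseteq H}q_{ef}$. We denote its minimum by $\mathrm{OPT}$. This decomposition underlies the star reformulation of Pereira, Gendreau and Cunha [18]. Pereira and Cunha [17] derived facets from that reformulation, as well as a Lagrangian scheme that chooses a tree and one star per vertex independently. Their scheme returns an optimal tree whenever these choices agree.

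This suggests asking how close to agreement a tree and its stars can be brought in polynomial time, at a cost no larger than $\mathrm{OPT}$. A *priced tree* $\omega=(T,(H_v)_{v\in V})$ consists of a spanning tree and a star $H_v\subseteq\delta(v)$ for each vertex. Its *price* and its *defect* at $v$ are

$$C(\omega)=c(T)+\sum_{v\in V}Q_v(H_v),\qquad d_v(\omega)=|H_v\,\triangle\,(T\cap\delta(v))|.$$

To *solve an instance with defect $D$* is to find $\omega$ with $C(\omega)\le\mathrm{OPT}$ and $d_v(\omega)\le D$ for every $v$. When $Q_v$ is a hard degree bound, this is the familiar guarantee of optimal cost with degrees exceeded by at most $D$.

In this paper, we show that the answer depends on a condition involving three edges at a time. Distinct edges $e,f,g$ form a *tame* triple if the minimum of the four numbers

$$q_{ef},\qquad q_{eg},\qquad q_{fg},\qquad q_{ef}+q_{eg}+q_{fg}\tag{2}$$

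is attained at least twice. Our results are the following.

- If every triple of edges with a common endpoint is tame, AQMSTP can be solved with defect $O(\log\log n)$ in deterministic polynomial time (Theorem 2). This is the main result.
- For each fixed triple of interaction values that is not tame, there is an $\varepsilon>0$ such that defect $\varepsilon n$ is NP-Hard to achieve. This holds even when the only interactions are disjoint copies of that triple at one vertex (Theorem 3).
- If all triples of edges, adjacent or not, are tame, QMSTP can be solved exactly in polynomial time (Theorem 1).

Some defect is unavoidable in the first result unless P = NP. If $c=0$ and all adjacent pairs have interaction 1, the triples at each vertex are tame, and $\mathrm{OPT}=n-2$ exactly when $G$ has a Hamiltonian path.

Tame interactions include interference within nested frequency bands, squared imbalances between two technologies, and rewards for using designated pairs of links together. Theorem 2 also covers the corresponding hard constraints. For example, each vertex may pair up its edges and require each pair to be used entirely or not at all. Such constraints do not define matroids, and rounding the linear programming (LP) relaxation of the star reformulation cannot handle them (see Proposition 1).

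Our algorithm works with distributions over priced trees. Weighted matroid parity gives a distribution with expected defect at most 2 at each vertex. A polyhedral argument then merges $k$ priced trees, adding only a constant to the expected defect and limiting the upward fluctuation to $O(k)$. Each round of merging roughly takes the square root of the largest defect.

Section 2 reviews related work. Section 3 describes the structure of tame interactions, and Section 4 studies the polytope used in the merging step. The algorithm and the hardness result appear in Sections 5 and 6. Section 7 concludes.

## 2 Literature Review

Throughout, $x(A)=\sum_{a\in A}x_a$, and logarithms have base 2.

### 2.1 Formulations and solvable cases

Let $X$ be the spanning tree polytope of $G$. Up to the placement of the linear costs, the LP bound of the star reformulation [17, 18] is

$$z^{\mathrm{STAR}}=\min\ \sum_{e\in E}c_ex_e+\sum_{v\in V}\sum_{H\subseteq\delta(v)}Q_v(H)\,t_{v,H},$$

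subject to $x\in X$, $t\ge0$, $\sum_Ht_{v,H}=1$ for each $v$, and $\sum_{H\ni e}t_{v,H}=x_e$ for each $v$ and $e\in\delta(v)$.

Ćustić, Zhang and Punnen [6] studied the complexity of many QMSTP variants. For spanning trees with conflicting pairs of edges, Darmann et al. [7] proved polynomial solvability when the conflict graph is a matching, and NP-Hardness when it consists of disjoint paths of length two. Zhang, Kabadi and Punnen [22] solved the case of disjoint cliques. These positive results rest on matroid intersection and concern repulsive interactions.

Nonnegative tame interactions give the quadratic $\mathrm M^\natural$-convex set functions, whose tree structure is known from Hirai and Murota [12]. Lemma 1 is a signed version of that description. Cooper and Živný [5] classified valued constraint problems by triples of costs. Feder [9] identified delta-matroids as the obstacle to hardness when each Boolean variable occurs twice, and our reduction follows that principle.

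### 2.2 Trees that nearly satisfy local constraints

For degree bounds, Goemans [10] obtained optimal cost with defect 2, and Singh and Lau [20] obtained defect 1 by iterative relaxation. Zenklusen [21] obtained defect 8 when each star must be independent in a matroid. For three arbitrary matroids, Linhares et al. [15] gave multiplicative guarantees and showed that small additive ones are NP-Hard. All of these algorithms round an LP relaxation in which the local polytopes are intersected. Theorem 2 treats constraints for which that relaxation fails. It does not improve the constants known for matroids.

We take from [10] the idea of orienting edges and enforcing each edge at one endpoint, and from [20] the idea of dropping constraints with small support. Merging integral solutions in pairs is familiar from swap rounding [4]. We construct distributions by the method of Carr and Vempala [3], and remove randomness by conditional expectations [19].

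### 2.3 Linear matroid parity

Given pairs of vectors $(a_g,b_g)$ in a vector space, a *parity base* is a set of pairs whose vectors together form a basis. We use three known facts.

**(P1)** For vectors over $GF(2)$ and rational weights on the pairs, a minimum weight parity base, if one exists, can be found in deterministic polynomial time (Iwata and Kobayashi [13]).

**(P2)** In a space of even dimension, the Pfaffian of $\sum_gx_g(a_gb_g^{\top}-b_ga_g^{\top})$ is $\sum_M\pm\det(M)\prod_{g\in M}x_g$. The sum runs over the parity bases, and $\det(M)$ is the determinant of the vectors of $M$ (Lovász [16]).

**(P3)** Let $\mathrm{Pf}(A)$ denote the Pfaffian of the principal submatrix indexed by $A$ in a skew-symmetric matrix. If $|A|$ and $|B|$ are even and $i\in A\triangle B$, then

$$\mathrm{Pf}(A)\,\mathrm{Pf}(B)=\sum_{j\in(A\triangle B)\setminus\{i\}}\pm\,\mathrm{Pf}(A\triangle\{i,j\})\,\mathrm{Pf}(B\triangle\{i,j\}).$$

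See [8, 14].

## 3 Structural study

### 3.1 Tame interactions

A family of sets is *laminar* if any two members are nested or disjoint.

**Lemma 1.** *All triples of an edge set $A$ are tame if and only if there are signs $\sigma_e\in\{-1,1\}$, a laminar family $\mathcal L$ on $A$ and weights $w_L>0$ such that*

$$q_{ef}=\sigma_e\sigma_f\sum_{L\in\mathcal L:\ e,f\in L}w_L\qquad\text{for all distinct } e,f\in A.\tag{3}$$

*Such a representation can be found in polynomial time.*

*Proof.* Fix a triple and let $S$ be the sum of its interactions. The function

$$q_{ef}s_es_f+q_{eg}s_es_g+q_{fg}s_fs_g,\qquad s\in\{-1,1\}^3,\tag{4}$$

is constant on each of the four pairs $\{s,-s\}$. Its values on these pairs are $2\theta-S$, where $\theta$ runs through (2). Hence tameness is unchanged when we reverse the signs of both interactions involving one edge.

If the product of the three interactions is negative, such reversals make all three negative. Their sum is then the unique minimum in (2). Otherwise, reversals make all three nonnegative, and tameness says that the two smallest are equal. Thus a triple is tame exactly when the product of its interactions is nonnegative and the two smallest absolute values coincide.

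Assume that all triples are tame. For $\theta>0$, the relation "$e=f$ or $|q_{ef}|\ge\theta$" is then an equivalence. Let $\theta_1<\theta_2<\cdots$ be the positive values of $|q|$, and let $\theta_0=0$. Give weight $\theta_i-\theta_{i-1}$ to each class at level $\theta_i$, adding the weights of a set that occurs at several levels. The classes form a laminar family, and (3) holds in absolute value.

In each class at level $\theta_1$, choose an edge $g$. Set $\sigma_g=1$ and $\sigma_e=\operatorname{sign}q_{eg}$ for the other members. The product condition gives the signs required in (3). If $q=0$, take $\mathcal L=\emptyset$.

Conversely, (3) makes every such product nonnegative. By laminarity, at most one pair of a triple lies in a member of $\mathcal L$ that omits the third edge. The other two pairs therefore share the smallest absolute value. $\square$

Call a set function *signed laminar* if it has the form

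$$H\mapsto\sum_{L\in\mathcal L}\varphi_L(\sigma(H\cap L)),\tag{5}$$

where $\sigma$ is a sign vector, $\mathcal L$ is laminar, and each $\varphi_L:\mathbb Z\to\mathbb Q\cup\{+\infty\}$ is convex. Here convex means finite exactly on an interval, with nondecreasing differences there. Under (3),

$$\sum_{\{e,f\}\subseteq H}q_{ef}=\frac12\sum_{L\in\mathcal L}w_L\left(\sigma(H\cap L)^2-|H\cap L|\right).$$

Linear terms can be assigned to singletons, so this function is signed laminar.

Infinite values in (5) express hard constraints. For instance, if $\sigma_e=-\sigma_f$, the requirement $\sigma(H\cap\{e,f\})=0$ ties $e$ to $f$.

### 3.2 Matching gadgets

A *gadget* on a set $A$ is a graph with rational edge weights and three kinds of vertices: *ordinary* vertices, *optional* vertices, and one *port* $p_e$ for each $e\in A$. Its value at $H\subseteq A$ is the minimum weight of a matching that covers every ordinary vertex and covers exactly the ports indexed by $H$. The value is $+\infty$ if there is no such matching.

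**Lemma 2.** *Given the signs, the laminar family and the tables of values in (5), a gadget for that function can be built in polynomial time.*

*Proof.* Replacing $H$ by $H\triangle\{e:\sigma_e=-1\}$ turns every signed count into an unsigned count, up to a constant. In a gadget, we can complement the coordinate $e$ by making $p_e$ ordinary and joining it to a new port by an edge of weight zero. We may therefore assume that all signs are positive. We also add all missing singletons to $\mathcal L$, with zero cost.

For $L\in\mathcal L$, let $[a,b]$ be the part of $[0,|L|]$ on which $\varphi_L$ is finite. If it is empty, the function is identically infinite, and an isolated ordinary vertex represents it. Otherwise, create $b$ *wires* $(x_{L,i},y_{L,i})$, for $1\le i\le b$. When $i>a$, join the two ends of the wire by an edge of weight zero.

The *inputs* of a singleton $\{e\}$ consist of $p_e$ alone. The inputs of any other $L$ are the $y$-vertices of its children in $\mathcal L$. Join each input of $L$ to each $x_{L,i}$, with weight 0 if $i\le a$ and weight $\varphi_L(i)-\varphi_L(i-1)$ otherwise. The $y$-vertices of maximal sets are optional, and all other wire ends are ordinary.

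Consider a matching that covers the ordinary vertices and exactly the ports of $H$. Call a wire *active* if its ends are not matched to each other. The $x$-vertex of an active wire must be matched to an input. Its $y$-vertex must be matched into the parent set, if there is one. By induction, $L$ has exactly $|H\cap L|$ active wires, including the first $a$.

Conversely, every such choice of active wires can be realized. By convexity, the cheapest choice for $L$ uses the first $|H\cap L|$ wires and costs $\varphi_L(|H\cap L|)-\varphi_L(a)$. An isolated edge between two ordinary vertices supplies the missing constant. $\square$

### 3.3 The star bound on tame instances

**Proposition 1.** *For every $N\ge1$ there is an AQMSTP instance with $n=6N+1$ and only tame triples in which every priced tree of price at most $z^{\mathrm{STAR}}$ has defect at least $(n-1)/12$ at some vertex.*

*Proof.* Take the complete graph on a vertex $r$ and $N$ blocks of six vertices. In a block $u_1,\dots,u_6$, give interaction $-1$ to the pairs $\{ru_1,ru_2\}$, $\{ru_3,ru_4\}$ and $\{ru_5,ru_6\}$. Give cost $-1$ to the *links* $u_2u_3$, $u_4u_5$ and $u_6u_1$. All other data are zero. Each triple has at most one nonzero interaction, so it is tame.

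A tree containing $k$ of the three pairs in a block must omit at least $\binom k2$ of its links. The block therefore contributes at least $-k-3+\binom k2\ge-4$, and $\mathrm{OPT}\ge-4N$.

Now put $x=1$ on the links, $x=1/2$ on $\delta(r)$, and $x=0$ elsewhere. This is the average of two spanning trees, whose stars we use at all vertices other than $r$. At $r$, divide the interacting pairs into two nonempty groups and give weight $1/2$ to the union of each group. This shows that $z^{\mathrm{STAR}}\le-9N/2$.

Changing one edge changes $Q_r$ by at most 1, and every other $Q_v$ is zero. The defect at $r$ must thus be at least $N/2$. $\square$

## 4 Polyhedral study

Let $\Gamma$ be a graph whose vertices are divided into ordinary vertices, optional vertices and *terminals*. Each terminal is labelled by an edge of $G$. A matching of $\Gamma$ is *admissible* if it covers all ordinary vertices, and the labels of its covered terminals are distinct and form a spanning tree of $G$. Let $P$ be the convex hull of the incidence vectors of admissible matchings.

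### 4.1 Linear optimization

**Lemma 3.** *A minimum weight admissible matching, if one exists, can be found in polynomial time.*

*Proof.* Assign to a terminal labelled $e$ the column of $e$ in an oriented incidence matrix of $G$ with one row deleted. Assign to every other vertex a unit vector in a new coordinate. Each edge of $\Gamma$ now defines a pair of vectors.

For a set $Z$ of optional vertices, let $I(Z)$ consist of the $n-1$ incidence coordinates, the coordinates of the ordinary vertices, and those of $Z$. Over any field, a set of edges is an admissible matching covering exactly the optional vertices in $Z$ if and only if its vectors form a basis of the coordinate space on $I(Z)$.

Add an isolated optional vertex, if needed, to make the total dimension even. Then join all pairs of optional vertices by new edges of weight zero. An admissible matching leaves an even number of optional vertices uncovered, so it extends to a parity base of the same weight. Conversely, deleting the new edges from a parity base leaves an admissible matching. Apply (P1). $\square$

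**Theorem 1.** *QMSTP is solvable in polynomial time when all triples of edges are tame.*

*Proof.* By Lemmas 1 and 2, the whole objective, including its linear part, has a gadget on $E$. Declare each port $p_e$ to be a terminal labelled $e$, and apply Lemma 3. $\square$

Theorem 1 does not cover the usual AQMSTP situation, in which an edge interacts at both endpoints. If $e,f,g$ form a path with $q_{ef},q_{fg}\ne0$ and $q_{eg}=0$, the triple is not tame.

### 4.2 Faces and rounding

An optional vertex is *variable* on a face of $P$ if some, but not all, matchings in that face cover it. The exchange argument in the next proof is the valuated delta-matroid property of Dress and Wenzel [8].

**Lemma 4.** *At most $2\dim F$ optional vertices are variable on a nonempty face $F$ of $P$.*

*Proof.* Choose integer weights $w$ whose minimum $w^*$ over $P$ is attained exactly on $F$. Take the vectors $(a_g,b_g)$ of Lemma 3 over $\mathbb Q$, without the added vertex and edges. With indeterminates $x_g$ and $\tau$, form

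$$\Omega=\sum_{g\in E(\Gamma)}x_g\tau^{w_g}\left(a_gb_g^{\top}-b_ga_g^{\top}\right).$$

Let $\psi(Z)$ be the least exponent of $\tau$ in the principal Pfaffian on $I(Z)$, or $+\infty$ if that Pfaffian vanishes. By (P2), $\psi(Z)$ is the minimum weight of an admissible matching whose covered optional vertices are exactly $Z$. In particular, $\psi\ge w^*$.

Fix a matching in $F$, with covered optional set $Z$. For a variable vertex $i$, choose another matching in $F$ whose covered optional set $Z'$ satisfies $i\in Z\triangle Z'$. By (P3), there is a $j\ne i$ with

$$\psi(Z\triangle\{i,j\})+\psi(Z'\triangle\{i,j\})\le\psi(Z)+\psi(Z')=2w^*.$$

Hence some matching in $F$ has covered optional set $Z\triangle\{i,j\}$.

The incidence vector of the covered optional set is a linear function of the matching. The vectors $\chi^{Z\triangle\{i,j\}}-\chi^Z$ obtained above thus span a space of dimension at most $\dim F$. Each has two nonzero entries, and their supports cover all variable vertices. A basis chosen among them covers the same coordinates, which proves the bound. $\square$

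Let $(S_v)_{v\in V}$ be disjoint sets of optional vertices. Write $s_v(M)$ for the number of vertices of $S_v$ covered by $M$, and extend $s_v$ linearly to $P$.

**Lemma 5.** *For every $y\in P$ and every weight vector $w$, there is an admissible matching $M$ with $w(M)\le w\cdot y$ and $s_v(M)\le s_v(y)+2$ for all $v$.*

*Proof.* We maintain a face $F$ and a set $U\subseteq V$, starting with $F=P$ and $U=V$. Two properties are preserved:

1. The polytope $F_U=\{y'\in F:s_v(y')\le s_v(y)\text{ for all }v\in U\}$ contains a point of weight at most $w\cdot y$.
2. For $v\notin U$, the inequality $s_v\le s_v(y)+2$ holds throughout $F$.

While $U\ne\emptyset$, choose a minimum weight vertex $y'$ of $F_U$, and replace $F$ by its smallest face containing $y'$. Then $\dim F\le|U|$. Otherwise, $y'$ could move in two opposite directions within $F$ without changing any $s_v$ with $v\in U$.

By Lemma 4, some $v\in U$ has at most two variable vertices in $S_v$. Therefore $s_v\le s_v(y')+2\le s_v(y)+2$ throughout $F$, and we remove $v$ from $U$. Once $U$ is empty, take a minimum weight vertex of $F$. $\square$

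## 5 A matroid parity based algorithm

In this section, the functions $Q_v$ in (1) may be given by arbitrary gadgets. Priced trees are required to have finite price.

**Theorem 2.** *Suppose that every $Q_v$ is given by a gadget and that $\mathrm{OPT}<\infty$. A deterministic polynomial time algorithm finds a priced tree $\omega$ with*

$$C(\omega)\le\mathrm{OPT},\qquad d_v(\omega)\le36\log\log n+O(1)\quad\text{for all }v\in V,$$

*where the $O(1)$ term is an absolute constant. In particular, this holds for feasible instances with signed laminar star costs, and for AQMSTP instances in which every triple of edges with a common endpoint is tame.*

The particular cases follow from the general statement by Lemmas 1 and 2. We scale $c$ and the gadget weights to integers, so all prices are integers. The price of a given priced tree can be computed by weighted matching.

### 5.1 Enforcing each edge at one endpoint

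Let $E'\subseteq E$, and give every edge of $E'$ a head and a tail. Denote by $\mathrm{in}(v)$ and $\mathrm{out}(v)$ the edges with head $v$ and with tail $v$. For a priced tree with $T\subseteq E'$, define

$$h_v=|T\cap\mathrm{in}(v)|,\qquad \ell_v=|H_v\,\triangle\,(T\cap\mathrm{out}(v))|.$$

The triangle inequality for symmetric differences gives

$$|d_v-\ell_v|\le h_v.\tag{6}$$

**Lemma 6.** *Given the oriented set $E'$ and rationals $\alpha_v,\beta_v\ge0$, one can build in polynomial time a graph $\Gamma$ as in Section 4, weights $w$, and disjoint sets $S_v$ of optional vertices, with the following properties.*

*(a) Every admissible matching $M$ yields a priced tree $\omega$ with $T\subseteq E'$, with $\ell_v\le s_v(M)$ for all $v$, and with*

$$C(\omega)+\sum_v\alpha_vh_v+\sum_v\beta_vs_v(M)\le w(M).$$

*(b) Every priced tree with $T\subseteq E'$ arises from an admissible matching for which these inequalities are equalities.*

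*(c) Given integers $b_v\ge0$, a minimum weight admissible matching subject to $s_v(M)\le b_v$ for all $v$ can be found in polynomial time, if one exists.*

*Proof.* Take the disjoint union of the gadgets, and make all their ports $p_{v,e}$ ordinary. For each $v$ and $e\in\delta(v)$, add an ordinary vertex $m_{v,e}$ and an optional vertex $o_{v,e}$. Join $m_{v,e}$ to $p_{v,e}$ with weight 0, and to $o_{v,e}$ with weight $\beta_v$.

For each $e\in E'$ with tail $u$ and head $v$, add two terminals $t_e,t'_e$ labelled $e$, and an optional vertex $o'_e$. Join $t_e$ to $m_{u,e}$ with weight $c_e+\alpha_v$. Join $t'_e$ to $o'_e$ with weight $c_e+\alpha_v+\beta_u$. Let

$$S_v=\{o_{v,e}:e\in\delta(v)\}\cup\{o'_e:e\in\mathrm{out}(v)\}.$$

For (a), let $T$ consist of the labels of the covered terminals, and let $H_v$ index the ports matched inside the gadget of $v$. That gadget contributes at least $Q_v(H_v)$, which gives the weight inequality. To bound $\ell_v$, consider two cases.

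- If $e\in H_v\setminus(T\cap\mathrm{out}(v))$, then $m_{v,e}$ must be matched to $o_{v,e}$.
- If $e\in(T\cap\mathrm{out}(v))\setminus H_v$, then $m_{v,e}$ is matched to its port. The covered terminal labelled $e$ must be $t'_e$, so $o'_e$ is covered.

Thus $\ell_v\le s_v(M)$.

For (b), use an optimal matching for $H_v$ in each gadget. Match $m_{v,e}$ to its port if $e\notin H_v$, to $t_e$ if $e\in H_v\cap T\cap\mathrm{out}(v)$, and to $o_{v,e}$ otherwise. For each edge of $T$ whose terminal $t_e$ is still uncovered, use $t'_eo'_e$.

For (c), note that each vertex of $S_v$ has a single neighbor, and that these neighbors are distinct. Replace $S_v$ by $\min\{b_v,|S_v|\}$ optional vertices. Join each of them to every former neighbor of $S_v$, keeping the weight of that neighbor's deleted edge. Then apply Lemma 3. $\square$

Any one nonnegative weighted sum of the defects can now be controlled.

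**Lemma 7.** *For every rational $\lambda\ge0$, one can find in polynomial time a priced tree with*

$$C(\omega)+\sum_v\lambda_vd_v(\omega)\le\mathrm{OPT}+2\lambda(V).$$

*Proof.* Take $E'=E$. Let the head of each edge be an endpoint with the smaller value of $\lambda$, and put $\alpha=\beta=\lambda$. By (6) and Lemma 6(a), a minimum weight admissible matching $M$ yields a priced tree with $C+\sum_v\lambda_vd_v\le w(M)$.

An optimal tree $T^*$, taken with its own stars, has $\ell_v=h_v$ for all $v$. Lemma 6(b) gives

$$w(M)\le\mathrm{OPT}+2\sum_{uv\in T^*}\min\{\lambda_u,\lambda_v\}.$$

Root $T^*$ and charge each edge to its endpoint farther from the root. This bounds the last sum by $\lambda(V)$. $\square$

### 5.2 Merging priced trees

**Lemma 8.** *Let $\omega_1,\dots,\omega_k$ be priced trees with average price $\bar C$ and average defects $\bar d_v$, and let $\lambda\ge0$ be rational. One can find in polynomial time a priced tree $\omega$ such that*

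$$d_v(\omega)\le\bar d_v+2k+4\qquad\text{for all }v\in V,\tag{7}$$

$$C(\omega)+\sum_v\lambda_vd_v(\omega)\le\bar C+\sum_v\lambda_v(\bar d_v+6).\tag{8}$$

*Proof.* Let $E'$ be the union of the $k$ trees. Counted with multiplicity, it has at most $k(|U|-1)$ edges inside any nonempty vertex set $U$. Every induced subgraph therefore has a vertex of degree less than $2k$. Repeatedly delete such a vertex, making it the head of all its remaining edges. This orientation satisfies

$$|\mathrm{in}(v)|\le\sum_{j=1}^kh_v(\omega_j)\le2k.\tag{9}$$

Apply Lemma 6 with $\alpha=\lambda$ and $\beta=0$. Let $y\in P$ be the average of the $k$ matchings given by part (b). By (6) and (9),

$$w\cdot y\le\bar C+2\lambda(V),\qquad s_v(y)\le\bar d_v+2.$$

By Lemma 5, some admissible matching has weight at most $w\cdot y$ and satisfies $s_v\le\lfloor\bar d_v\rfloor+4$ for all $v$. Lemma 6(c) finds one. The resulting priced tree has

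$$d_v(\omega)\le\bar d_v+4+h_v(\omega),\qquad C(\omega)+\sum_v\lambda_vh_v(\omega)\le\bar C+2\lambda(V).$$

These two inequalities give (8). The first, together with $h_v(\omega)\le|\mathrm{in}(v)|\le2k$, gives (7). $\square$

The loss in (8) does not depend on $k$. This allows many priced trees to be merged in a single round.

### 5.3 Constructing and sampling distributions

For integers $K$, $\mu\ge0$ and $D\ge1$, a *$(K,\mu,D)$-distribution* is an explicitly listed rational probability distribution on priced trees such that

- the expected price is less than $K$;
- the expected defect at each vertex is at most $\mu$;
- every priced tree in the support has all its defects at most $D$.

**Lemma 9.** *Suppose that a polynomial time procedure, given any rational $\lambda\ge0$, returns a priced tree with all defects at most $D$ and with*

$$C(\omega)+\sum_v\lambda_v(d_v(\omega)-\mu)<K.\tag{10}$$

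*Then a $(K,\mu,D)$-distribution can be found in polynomial time. Its encoding length is polynomial in those of the instance and of $\mu$, independently of the procedure.*

*Proof.* Consider the system in the variables $\lambda\ge0$ that contains the negation of (10) for every priced tree with all defects at most $D$. The procedure is a separation oracle that rejects every point. The ellipsoid method [11] thus produces an infeasible subsystem involving polynomially many priced trees.

By Farkas' lemma, there are multipliers $\pi_\omega\ge0$ on those priced trees such that

$$\sum_\omega\pi_\omega(d_v(\omega)-\mu)\le0\quad\text{for all }v,\qquad\sum_\omega\pi_\omega(K-C(\omega))>0.$$

After normalization, these multipliers form a $(K,\mu,D)$-distribution. To compute one, minimize the expected price over distributions on the listed priced trees, subject to the $n$ bounds on expected defects. A basic optimal solution has at most $n+1$ positive entries and the stated encoding length. $\square$

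**Lemma 10.** *Given a $(K,\mu,D)$-distribution, a rational function $g$ on its support and an integer $k\ge2$, one can select $\omega_1,\dots,\omega_k$ from the support, with repetitions allowed, such that*

$$\frac1k\sum_{j=1}^kg(\omega_j)\le\mathbb E\,g,\qquad\frac1k\sum_{j=1}^kd_v(\omega_j)\le2\mu+\frac{D\log(2nk)}k\quad\text{for all }v.$$

*The running time is polynomial in $k$ and the input length.*

*Proof.* Let $\omega_k$ minimize $g$ on the support, and subtract a constant so that $g(\omega_k)=0$. For independent samples $\omega_1,\dots,\omega_{k-1}$, define

$$\Phi=\frac{\sum_{j<k}g(\omega_j)}{k\,\mathbb E\,g}+\frac1{nk}\sum_{v\in V}\ \prod_{j<k}\frac{1+d_v(\omega_j)/D}{1+\mu/D}.$$

If $\mathbb E\,g=0$, then $g$ vanishes on the support, and we omit the first term. In either case, $\mathbb E\,\Phi\le(k-1)/k+1/k=1$. By independence, the conditional expectations of $\Phi$ are computable in polynomial time. We can therefore fix the samples one at a time so that $\Phi\le1$.

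All terms of $\Phi$ are nonnegative, so each is at most 1. The first gives the bound on $g$. For the others, use $2^x\le1+x$ on $[0,1]$ and $1+x\le4^x$ for $x\ge0$. This gives

$$2^{\sum_{j<k}d_v(\omega_j)/D}\le nk\cdot4^{k\mu/D}.$$

Take logarithms and add $d_v(\omega_k)\le D$. $\square$

### 5.4 Proof of Theorem 2

Set $\Lambda=\lceil\log n\rceil$, $R=\lceil\log\Lambda\rceil$ and $A=27\Lambda$. Define

$$\mu_j=2+6j,\qquad D_0=n,\qquad D_{j+1}=\min\left\{n,\left\lfloor A\sqrt{D_j}\right\rfloor\right\}.$$

For $j\le R$ we have $\mu_j\le8\Lambda$. Induction gives $D_j\le A^2n^{2^{-j}}$, so $D_R\le2A^2$. Since $G$ is simple, every defect is less than $n$.

**Step 1: the initial distribution.** For a trial integer $K$, run Lemma 9 with $\mu=2$ and $D=n$, using Lemma 7 as the procedure. Declare failure if a returned priced tree violates (10). A run that does not fail produces a $(K,2,n)$-distribution, and no run with $K>\mathrm{OPT}$ fails.

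Let $W$ be the sum of the absolute values of all edge costs and gadget weights. The run fails for $K=-W$, since no price is smaller than $-W$, and it succeeds for $K=W+1$. By bisection, find an integer $K$ such that the run succeeds for $K$ and fails for $K-1$. Then

$$K-1\le\mathrm{OPT},\tag{11}$$

and we have a $(K,\mu_0,D_0)$-distribution.

**Step 2: reducing the largest defect.** Suppose that we have a $(K,\mu_j,D_j)$-distribution with $j<R$. Given $\lambda\ge0$, apply Lemma 10 with

$$g=C+\sum_v\lambda_vd_v,\qquad k=\left\lceil\sqrt{D_j}\right\rceil.$$

Merge the selected priced trees by Lemma 8, using the same $\lambda$. Since $2\le k\le n$, we have $\log(2nk)\le3\Lambda$. By (7), the result satisfies

$$d_v(\omega)\le16\Lambda+3\Lambda\sqrt{D_j}+2\sqrt{D_j}+6\le A\sqrt{D_j}.$$

Its defects are therefore at most $D_{j+1}$. By (8),

$$C(\omega)+\sum_v\lambda_vd_v(\omega)\le\mathbb E\,g+6\lambda(V)<K+\mu_{j+1}\lambda(V).$$

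We have thus described a procedure as required by Lemma 9, which returns a $(K,\mu_{j+1},D_{j+1})$-distribution.

Each distribution is computed and stored before the next round begins. The size bound in Lemma 9 holds uniformly over the rounds, so all $R$ rounds together take polynomial time.

**Step 3: obtaining one priced tree.** We now have a $(K,\mu_R,2A^2)$-distribution. Let $k$ be the least power of two with $k\ge2A^2\Lambda$. Then $\log k=3\log\Lambda+O(1)$. Lemma 10 with $g=C$ gives $k$ priced trees whose average price is less than $K$ and whose average defect at each vertex is at most $2\mu_R+O(1)$.

Pair up these priced trees, and merge each pair by Lemma 8 with $\lambda=0$. This halves their number. By (8), the average price does not increase. By (7), each average defect increases by at most 8.

After $\log k$ such halvings, one priced tree $\omega$ remains. Its price is an integer less than $K$, so $C(\omega)\le\mathrm{OPT}$ by (11). Its defects are at most

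$$2\mu_R+8\log k+O(1)=36\log\log n+O(1).\qquad\square$$

## 6 Hardness for all other triples

**Theorem 3.** *Fix rationals $(q_{12},q_{13},q_{23})$ that do not form a tame triple. There is an $\varepsilon>0$ such that, unless P = NP, no polynomial time algorithm solves AQMSTP with defect $\varepsilon n$. This holds on complete graphs in which all interactions are zero except within disjoint triples of edges at one vertex, each carrying the given values.*

*Proof.* For $z\in\{0,1\}^3$, let

$$g(z)=\sum_{i<j}q_{ij}\left(z_i-\tfrac12\right)\left(z_j-\tfrac12\right).$$

By the discussion of (4), $g$ has exactly two minimizers, $z^\circ$ and $\mathbf1-z^\circ$. Let $\gamma>0$ be the difference between the next smallest value of $g$ and its minimum. After permuting the indices, we may assume that $z^\circ=(1,1,1)$ or $z^\circ=(1,1,0)$.

We reduce from maximum independent set in graphs of maximum degree 3. For some $\eta>0$, this problem is NP-Hard to approximate within a factor $1-\eta$ [1]. Let $Y$ be such a graph, with $N$ vertices and independence number $\alpha(Y)\ge N/4$.

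**Construction.** Start with two vertices $r$ and $r'$. A *block* consists of three new vertices and the three edges joining them to $r$, called its *arms*. The arms receive the interactions and the linear coefficients of $g$. To *link* two arms $ru$ and $ru'$, give the edge $uu'$ cost $-\gamma$. A tree cannot contain a link together with both of its arms.

For each vertex $i$ of $Y$, proceed according to the form of $z^\circ$.

1. If $z^\circ=(1,1,1)$, create one block $A_i$. All three arms are *external*, and the first is *marked*.
2. If $z^\circ=(1,1,0)$, create two blocks $A_i$ and $B_i$. Link the third arm of $A_i$ to the first arm of $B_i$, and call this the internal link of $i$. The external arms are the first two of $A_i$ and the second of $B_i$. The last of these is marked.

For every edge $ij$ of $Y$, link an external arm of $i$ to an external arm of $j$, using each arm at most once. Lower the cost of each marked arm by $\gamma$. Finally, complete the graph, setting all remaining costs and interactions to zero. We have $n\le6N+2\le32\alpha(Y)$.

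For a spanning tree $T$, let $I(T)$ be the set of vertices of $Y$ whose marked arm lies in $T$. Let $m(T)$ be the number of links missing from $T$, and let $z_B$ be the incidence vector of $T$ on the arms of a block $B$. For a constant $K_0$ independent of $T$,

$$Q(T)=K_0+\sum_B\bigl(g(z_B)-\min g\bigr)+\gamma\,m(T)-\gamma|I(T)|.\tag{12}$$

**From trees to independent sets.** Remove from $I(T)$ each vertex that has a block not minimizing $g$, or whose internal link is missing. For each other missing link, remove one endpoint of the corresponding edge of $Y$. Each removal is paid for by a term of at least $\gamma$ in (12). At least $(K_0-Q(T))/\gamma$ vertices therefore remain.

All three external arms of a remaining vertex $i$ lie in $T$. In the first case, this is immediate. In the second, the marked arm forces $z_{B_i}=(1,1,0)$. The internal link then excludes the third arm of $A_i$, which forces $z_{A_i}=(1,1,0)$. Two adjacent remaining vertices would thus give a cycle in $T$, so the remaining set is independent.

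**From independent sets to trees.** Given an independent set $I$, use $z^\circ$ on the blocks of its vertices and $\mathbf1-z^\circ$ on all other blocks. Add all links. No link has both arms selected, so this is a forest. Complete it to a spanning tree with zero cost edges at $r'$. By (12), its cost is $K_0-\gamma|I|$. Hence $\mathrm{OPT}=K_0-\gamma\alpha(Y)$.

**The effect of the defect.** Let $\bar q=\max|q_{ij}|$. Changing one edge changes $Q_r$ by at most $2\bar q$, and all other star costs vanish. A solution with defect $\varepsilon n$ therefore satisfies $Q(T)\le\mathrm{OPT}+2\bar q\varepsilon n$. From it, we obtain an independent set of size at least

$$\alpha(Y)-\frac{2\bar q\varepsilon n}{\gamma}\ge\left(1-\frac{64\bar q\varepsilon}{\gamma}\right)\alpha(Y).$$

Taking $\varepsilon=\eta\gamma/(64\bar q)$ completes the proof. $\square$

## 7 Conclusions

We identified a condition on three edges that governs how well a spanning tree and its stars can be reconciled at optimal cost. When it holds at every vertex, defect $O(\log\log n)$ is achievable in polynomial time. Disjoint copies of any fixed triple violating it make even a small linear defect NP-Hard. When it holds for all triples of edges, QMSTP can be solved exactly.

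The tractable class includes instances on which the star bound is off by a linear number of edges. The missing information is of parity type, and weighted matroid parity recovers it.

We did not determine whether $O(\log\log n)$ can be replaced by a constant. The only lower bound shown here for the tame class is that defect zero is NP-Hard.

## References

[1] P. Alimonti and V. Kann. Some APX-completeness results for cubic graphs. *Theoretical Computer Science* 237 (2000), 123–134.

[2] A. Assad and W. Xu. The quadratic minimum spanning tree problem. *Naval Research Logistics* 39 (1992), 399–417.

[3] R. Carr and S. Vempala. Randomized metarounding. *Random Structures & Algorithms* 20 (2002), 343–352.

[4] C. Chekuri, J. Vondrák and R. Zenklusen. Dependent randomized rounding via exchange properties of combinatorial structures. *Proceedings of FOCS*, 2010.

[5] M. C. Cooper and S. Živný. Tractable triangles and cross-free convexity in discrete optimisation. *Journal of Artificial Intelligence Research* 44 (2012), 455–490.

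[6] A. Ćustić, R. Zhang and A. P. Punnen. The quadratic minimum spanning tree problem and its variations. *Discrete Optimization* 27 (2018), 73–87.

[7] A. Darmann, U. Pferschy, J. Schauer and G. J. Woeginger. Paths, trees and matchings under disjunctive constraints. *Discrete Applied Mathematics* 159 (2011), 1726–1735.

[8] A. W. M. Dress and W. Wenzel. A greedy-algorithm characterization of valuated Δ-matroids. *Applied Mathematics Letters* 4 (1991), 55–58.

[9] T. Feder. Fanout limitations on constraint systems. *Theoretical Computer Science* 255 (2001), 281–293.

[10] M. X. Goemans. Minimum bounded degree spanning trees. *Proceedings of FOCS*, 2006.

[11] M. Grötschel, L. Lovász and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[12] H. Hirai and K. Murota. M-convex functions and tree metrics. *Japan Journal of Industrial and Applied Mathematics* 21 (2004), 391–403.

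[13] S. Iwata and Y. Kobayashi. A weighted linear matroid parity algorithm. *SIAM Journal on Computing* 51(2) (2022).

[14] D. E. Knuth. Overlapping Pfaffians. *Electronic Journal of Combinatorics* 3(2) (1996), R5.

[15] A. Linhares, N. Olver, C. Swamy and R. Zenklusen. Approximate multi-matroid intersection via iterative refinement. *Mathematical Programming* 183 (2020), 397–418.

[16] L. Lovász. On determinants, matchings, and random algorithms. *Fundamentals of Computation Theory*, 1979, 565–574.

[17] D. L. Pereira and A. S. da Cunha. Polyhedral results, branch-and-cut and Lagrangian relaxation algorithms for the adjacent only quadratic minimum spanning tree problem. *Networks* 71 (2018), 31–50.

[18] D. L. Pereira, M. Gendreau and A. S. da Cunha. Branch-and-cut and branch-and-cut-and-price algorithms for the adjacent only quadratic minimum spanning tree problem. *Networks* 65 (2015), 367–379.

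[19] P. Raghavan. Probabilistic construction of deterministic algorithms: approximating packing integer programs. *Journal of Computer and System Sciences* 37 (1988), 130–143.

[20] M. Singh and L. C. Lau. Approximating minimum bounded degree spanning trees to within one of optimal. *Journal of the ACM* 62(1) (2015), Article 1.

[21] R. Zenklusen. Matroidal degree-bounded minimum spanning trees. *Proceedings of SODA*, 2012. arXiv:1107.5329.

[22] R. Zhang, S. N. Kabadi and A. P. Punnen. The minimum spanning tree problem with conflict constraints and its variations. *Discrete Optimization* 8 (2011), 191–205.
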